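# Limits of Divide and Conquer for d-Dimensional Arrangement

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $d$-dimensional arrangement we place the vertices of a graph at distinct points of $\mathbb{Z}^d$, for fixed $d\ge 2$, and pay the total edge length. Charikar, Makarychev and Makarychev proposed to solve it by recursive balanced partitioning, with a ratio proportional to that of the separator subroutine, currently $O(\sqrt{\log n})$. Rotter and Vygen found a flaw in the underlying reduction. We prove two unconditional lower bounds that limit any repair. Both hold on graphs of treewidth 2, where optimal separators are easy to find.

First, the spreading metric relaxation has integrality gap $\Omega(\sqrt{\log n})$, even on unweighted graphs and even if the metric must be a nonnegative combination of cuts.

Second, there are weighted graphs on which every constant-factor approximate solution of the associated linear arrangement problem, laid along any curve with the locality of the Hilbert curve, costs $\Omega((\log n/\log\log n)^{1/2+1/(2d)})$ times the optimum. In the plane the exponent is $3/4$.

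For weighted trees we determine the ratio of the algorithm with optimal separators. It is $(\log n)^{1/d}$, up to powers of $\log\log n$.

## 1 Introduction

Placing a graph on a grid so that its edges are short is a basic model of circuit layout. Hansen [9] gave the first polylogarithmic approximation. Even, Naor, Rao and Schieber [6] obtained $O(\log n\log\log n)$ by passing through a one-dimensional problem with a concave cost.

**Definition 1.1.** *Let $G=(V,E,w)$ be a graph with $n$ vertices and nonnegative edge weights. A* placement *is an injective map $f:V\to\mathbb{Z}^d$, and an* ordering *is a bijection $\phi:V\to\{1,\dots,n\}$. Their costs are*
$$\mathrm{cost}(f)=\sum_{uv\in E}w(uv)\,\|f(u)-f(v)\|,\qquad \mathrm{cost}(\phi)=\sum_{uv\in E}w(uv)\,|\phi(u)-\phi(v)|^{1/d}.$$
*The minimum costs are denoted by $\mathrm{OPT}$ and $\mathrm{LIN}$. We say that $f$* follows *$\phi$ with constant $\kappa$ if $\|f(u)-f(v)\|\le\kappa|\phi(u)-\phi(v)|^{1/d}$ for all $u,v\in V$.*

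Norms are Euclidean, $d\ge2$ is fixed, and hidden constants depend only on $d$ unless stated otherwise. Laying an ordering along the Hilbert curve gives a placement that follows it with $\kappa=O(1)$.

Charikar, Makarychev and Makarychev [4] analyzed the algorithm that splits the graph by a balanced cut, orders both sides recursively, and concatenates the results. They proved that $\beta$-approximate cuts give an ordering of cost $O(\beta)\,\mathrm{LIN}$, and inferred the same ratio for placements. Rotter and Vygen [17] showed that $\mathrm{LIN}/\mathrm{OPT}$ can be $\Theta(\log n)$, which invalidates the inference. They also obtained an $O(\log n)$ approximation, the best published ratio that we know of (see also [8]). Like [6], it rounds the following relaxation.

**Definition 1.2.** *A metric $\rho$ on $V$ is* spreading *if $\sum_{v\in S}\rho(u,v)\ge\frac16(|S|-1)^{1+1/d}$ whenever $u\in S\subseteq V$. The cost of a metric is $\mathrm{cost}(\rho)=\sum_{uv\in E}w(uv)\rho(u,v)$.*

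The constant $1/6$ is immaterial. Every placement induces a spreading metric. This metric is also an $\ell_1$ metric, that is, a nonnegative combination of cuts.

A gap between LIN and OPT leaves two possible repairs. One could compare with a stronger lower bound, obtained by adding constraints on cuts to the relaxation. Or one could choose the concatenation order and the curve with care, since a curve may shorten edges a great deal. For instance, the Hilbert ordering of a grid is mapped back to the grid itself.

**Our results.**

We show that neither repair can give a ratio $o(\sqrt{\log n})$, however well cut problems are solved.

We construct unweighted graphs of treewidth 2 with a spreading $\ell_1$ metric of cost $O(\mathrm{OPT}/\sqrt{\log n})$ (Theorem 2.1). The gap thus applies to the linear program, to the $\ell_2^2$ semidefinite program, and to every strengthening of these by constraints valid for all $\ell_1$ metrics. The situation for $d=1$ is different: there the linear program already has gap $O(\log\log n)$ on planar graphs [16].

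For recursive partitioning the obstacle is larger than $\sqrt{\log n}$. We construct weighted graphs of treewidth 2 on which any placement that follows a $\beta$-approximate ordering with constant $\kappa$ costs
$$\Omega\!\left(\Big(\frac{\log n}{\beta\kappa+\log\log n}\Big)^{\frac12+\frac1{2d}}\right)\mathrm{OPT}$$
(Theorem 3.1). In particular, the algorithm of [4] with optimal or constant-factor separators is not an $O(\sqrt{\log n})$ approximation for placements. This holds even if the concatenation order and the curve, with $\kappa=O(1)$, are chosen optimally for the input.

These are lower bounds on methods. They are not hardness results, and they do not exclude an $O(\sqrt{\log n})$ approximation by other means. The guarantee of [4] for orderings is unaffected.

The known semidefinite gaps for cut problems, including the recent bound of nearly $\sqrt{\log n}$ for uniform sparsest cut [14], separate $\ell_2^2$ from $\ell_1$. They disappear when the relaxation is restricted to $\ell_1$, and we know of no earlier unbounded gap for spreading $\ell_1$ metrics.

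Our graphs descend from those of Laakso [10] and Newman and Rabinovich [13], which have Euclidean distortion $\Omega(\sqrt{\log n})$ (see also [11]). The view of slopes in such graphs as a martingale is known [15], and our martingale estimate is a form of Burkholder's weak-type inequality [2]. Distortion bounds, however, control the worst edge and assume that prescribed pairs stay far apart. We must control the average edge, and a placement may bring any given pair together. The new step is to force separation at every scale by volume alone, while keeping the volume small enough for the spreading constraints.

**Trees.**

A special case of the second construction is a caterpillar, reminiscent of the Cantor combs of Chung and Seymour [5]. It gives exponent $1/d$. We prove that this exponent is tight for weighted trees (Theorem 4.1).

Section 2 proves the integrality gap. Section 3 proves the lower bound for divide and conquer. Section 4 treats trees.

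## 2 Integrality Gap for Cut Metrics

This section proves the following theorem. We work with weighted graphs first and remove the weights at the end.

**Theorem 2.1.** *For every $d\ge2$ there are arbitrarily large simple unweighted graphs of treewidth at most 2 that have a spreading $\ell_1$ metric $\rho$ with $\mathrm{OPT}=\Omega(\sqrt{\log n})\,\mathrm{cost}(\rho)$.*

We use one external result.

**Theorem 2.2.** (Gupta, Newman, Rabinovich and Sinclair [7]) *The shortest-path metric of a graph of treewidth at most 2, with arbitrary positive edge lengths, embeds into $\ell_1$ with distortion bounded by an absolute constant.*

Say that a metric has *growth $A$* if distinct points are at distance at least 1 and every ball of radius $r\ge1$ has at most $Ar^d$ points. The $i$-th nearest neighbor of any point is then at distance at least $(i/A)^{1/d}$. So if $A=O(1)$, a constant multiple of the metric is spreading. By Theorem 2.2, it suffices to find a cheap shortest-path metric of growth $O(1)$.

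### 2.1 Construction

We first define a graph $T_k$ with terminals $s$ and $t$. Take a tree in which the root $s$ has one child and each later internal vertex has $2^d$ children. Its edges have depths $0,\dots,k$, so there are $2^{di}$ edges of depth $i$. Take a mirror image rooted at $t$, and identify each leaf with its image. We call the $2^{dk}$ identified leaves the *middle vertices*.

An edge of depth $i$ has weight $2^{-di}$. Its length is $2^{k-i}$ if $i<k$, and 2 if $i=k$. Each middle vertex $z$ is the midpoint of a *route* of length $r_k=2^{k+2}$, which goes from $s$ to $z$ in one tree and from $z$ to $t$ in the other.

The graph $G_k$ is obtained from its *skeleton* $T_k$ as follows. Whenever $k-2i-2\ge0$, replace each edge of depth $i$ by a *chain* of $2^i$ copies of $G_{k-2i-2}$ joined in series. Orient the copies from $s$ to $t$ and multiply their weights by $2^{-di}$. All other edges stay as they are.

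The graph $G_k$ is series-parallel and is symmetric in $s$ and $t$. Let $\ell$ denote its edge lengths and $\rho$ its shortest-path metric. A chain is exactly as long as the edge it replaces, so distances within a copy or a chain are not shortened by the rest of the graph. The weights form a unit flow from $s$ to $t$ along paths of length $r_k$. Hence
$$\mathrm{cost}(\rho)\le\sum_e w(e)\ell(e)=r_k. \tag{1}$$

**Lemma 2.1.** *The graph $G_k$ has between $2^{dk}$ and $4\cdot2^{dk}$ vertices, and $\rho$ has growth $O(1)$.*

*Proof.* The skeleton has between $2^{dk}$ and $3\cdot 2^{dk}$ vertices. By induction, the number of vertices in the chains is at most
$$\sum_{i\ge0}2\cdot2^{di}\cdot2^i\cdot4\cdot2^{d(k-2i-2)}=8\cdot4^{-d}\,2^{dk}\sum_{i\ge0}2^{-(d-1)i}\le2^{dk}.$$
We bound the size of balls in three steps.

(a) *At most $4r^d$ other vertices of $G_k$ lie within distance $r$ of a terminal.* For $r\ge2^k$ this follows from the size bound. For $r<2^k$ the ball lies in the part that corresponds to the edge of depth 0. This part is a single edge or a single copy of $G_{k-2}$, and we use induction.

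(b) *Let $v$ be a terminal of a copy in a chain. In each direction along the chain, at most $4r^d$ other vertices lie within distance $r$ of $v$.* Let the copies have length $r_j$. If $r<r_j$, use (a). Otherwise these vertices lie in at most $2r/r_j$ copies, each with at most $r_j^d$ vertices.

(c) Now let $B$ be any ball of radius $r\ge1$. Let $H$ be a smallest copy of some $G_j$ that contains $B$, possibly the whole graph.

Suppose that $B$ misses the skeleton vertices of $H$. Since $B$ is connected, it lies in one chain. By minimality it contains a terminal of a copy in this chain. So (b) gives $|B|\le1+8(2r)^d$.

Otherwise $B$ contains a skeleton vertex $v$. Call a skeleton edge *short* if its length is at most $2r$, and *long* otherwise. Let $K$ be the component of $v$ formed by the short edges, together with their chains. At most $2^d+1$ long edges touch $K$. Every vertex of $B\setminus K$ lies on the chain of such an edge, within distance $2r$ of its end in $K$. By (b), there are $O(r^d)$ such vertices.

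It remains to bound $|K|$ when $K\ne\{v\}$. Let $i$ be the least depth of a short edge, so $2^{j-i}\le2r$. If $i=0$, then $|K|=|H|\le4(2r)^d$. If $i\ge1$, then $K$ is one of $2^{d(i-1)}$ disjoint isomorphic parts of $H$. Therefore $|K|\le4\cdot2^{d(j-i+1)}\le4(4r)^d$. ∎

### 2.2 Cost of a Placement

**Lemma 2.2.** *For large $k$, $\mathrm{OPT}(G_k)=\Omega(\sqrt k)\,r_k$.*

*Proof.* Fix a placement $f$ and put $c=\mathrm{cost}(f)/r_k$. A *segment* is a copy of some $G_j$ or an edge of $G_k$. Its *slope* is the vector from the image of its first terminal to the image of its last, divided by its length.

We define random segments $H_0=G_k,H_1,\dots$. If $H_p$ is an edge, let $H_{p+1}=H_p$. If $H_p$ is a copy of $G_j$, do the following.

1. Pick a middle vertex $z$ of $H_p$ uniformly.
2. Pick one of the two halves of the route through $z$ uniformly.
3. This half is a sequence of copies and unreplaced edges. Pick $H_{p+1}$ among them with probability proportional to length.

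Let $X_p$ be the slope of $H_p$. If $H_p$ has terminals $s'$ and $t'$, the two halves have slopes $X_p+\Delta$ and $X_p-\Delta$, where
$$\Delta=\frac2{r_j}\Big(f(z)-\frac{f(s')+f(t')}2\Big).$$
Given the first two choices, the mean of $X_{p+1}$ is the slope of the chosen half. Thus $(X_p)$ is a martingale. The process ends at the edge $e$ with probability $w(e)\ell(e)/r_k$, so the final slope has expected norm $c$. In particular, $\mathbb E\|X_p\|\le c$ for all $p$.

For $j\ge2$, an open ball of radius $2^j/8$ contains at most $(2^j/4)^d$ lattice points. There are $2^{dj}$ middle vertices and $f$ is injective. Therefore
$$\Pr\big(\|\Delta\|\ge1/16 \mid H_p\big)\ge1/2\qquad\text{if } j\ge2. \tag{2}$$

We next show that the process runs for many steps. Put $J_0=k$. If step 3 lands on a skeleton edge of depth $i$, put $J_{p+1}=J_p-2i-2$. Once $H_p$ is an edge, keep $J_p$ unchanged. Then $H_p$ is a copy of $G_{J_p}$ whenever $J_p\ge0$. The depth is at least $i$ with probability at most $2^{-i}$, so its mean is at most 1. Hence $\mathbb E(k-J_T)\le4T$. For $T=\lfloor k/32\rfloor$, Markov's inequality gives $\Pr(J_T<2)\le1/4$.

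Put $K=\max(4c,1)$. By Doob's maximal inequality, $\Pr(\max_p\|X_p\|>K)\le1/4$. So for every $p<T$,
$$\Pr\big(J_p\ge2\text{ and }\|X_p\|\le K\big)\ge1/2. \tag{3}$$

Consider the convex function $\Phi(x)=\sqrt{K^2+\|x\|^2}$. The eigenvalues of its Hessian are at least $K^2/\Phi(x)^3$, which is at least $1/(12K)$ when $\|x\|\le2K$. Hence for $\|x\|\le K$ and $\|\Delta\|=1/16$,
$$\frac{\Phi(x+\Delta)+\Phi(x-\Delta)}2-\Phi(x)\ge\frac1{6144K}.$$
By convexity, the left side is always nonnegative and does not decrease when $\Delta$ is scaled up. Applying Jensen's inequality to step 3 and using (2) and (3), we get
$$\mathbb E\Phi(X_{p+1})-\mathbb E\Phi(X_p)\ge\frac1{4\cdot6144K}\qquad(p<T).$$
On the other hand, $\Phi(X_0)\ge K$ and $\mathbb E\Phi(X_T)\le K+c$. Therefore $c\max(4c,1)=\Omega(T)$, and $c=\Omega(\sqrt k)$. ∎

**Remark 2.1.** Injectivity was used only in (2). With other constants, the proof applies to every Euclidean spreading metric, in any dimension. In this generality the bound is optimal, because every $n$-point $\ell_1$ metric has Euclidean distortion $O(\sqrt{\log n})$ by Chang, Naor and Ren [3]. We do not prove a matching upper bound for placements.

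### 2.3 Removing the Weights

*Proof of Theorem 2.1.* By induction, the weights of $G_k$ are powers of two and are at least $2^{-dk}$. Multiply them by $2^{dk}$ to get a graph $G$ with integer weights. Let $W$ be its total weight, $D(v)$ the weighted degree of $v$, and $Z=\sum_e w(e)\ell(e)$. Then $W\le Z=2^{O(k)}$. By (1) and Lemma 2.2, $\mathrm{OPT}(G)=\Omega(\sqrt k)Z$.

Put $b=W^{d-1}$ and build a simple unweighted graph $G'$ as follows.

1. Replace each edge $e$ by $b\,w(e)$ parallel paths of two edges. Give these edges length $W\ell(e)$.
2. Attach to each original vertex $v$ exactly $bD(v)$ pendant paths, each with $\lceil W/D(v)\rceil$ new vertices. Give the first edge of each path length $W$ and the others length 1.

The treewidth is still at most 2. Step 1 adds $W^d$ vertices in all, and step 2 adds between $W^d$ and $2W^d$ vertices for each $v$. So $\log|G'|=\Theta(k)$. The shortest-path metric $\rho'$ of $G'$ satisfies
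$$\mathrm{cost}(\rho')\le2bWZ+2bW\cdot2W\le6W^dZ.$$

We check that $\rho'$ has growth $O(1)$. A ball of radius $1\le r<W$ is a single vertex or a part of one pendant path, so it has at most $3r$ vertices. Now let $r\ge W$. Consider the original vertices that lie in the ball or have a pendant vertex in it. They are within distance $3r$ of the center. Since $\rho'=2W\rho$ on original vertices, Lemma 2.1 shows that there are $O((r/W)^d)$ of them. So the ball has $O(r^d)$ vertices.

Finally, let $f$ be a placement of $G'$. Tile $\mathbb Z^d$ by the cubes $Wa+\{0,\dots,W-1\}^d$, $a\in\mathbb Z^d$. Let $p(v,a)$ be the fraction of the pendant vertices of $v$ that lie in cube $a$. Then $\sum_ap(v,a)=1$ and $\sum_vp(v,a)\le1$. Since the bipartite matching polytope is integral, there is a random placement $g$ of $G$ with $\Pr(g(v)=a)=p(v,a)$.

Let $\Lambda_v$ be the total length under $f$ of the pendant paths at $v$. A pendant vertex is no farther from $f(v)$ than the length of its path, so
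$$\mathbb E\|Wg(v)-f(v)\|\le\sqrt d\,W+\frac{\Lambda_v}{bD(v)}.$$
By the triangle inequality,
$$bW\,\mathbb E\,\mathrm{cost}(g)\le\sum_{uv\in E(G)}b\,w(uv)\|f(u)-f(v)\|+\sum_v\Lambda_v+2\sqrt d\,bW^2\le\mathrm{cost}(f)+2\sqrt d\,W^dZ.$$
Thus $\mathrm{OPT}(G')\ge W^d(\mathrm{OPT}(G)-2\sqrt d\,Z)=\Omega(\sqrt k)\,\mathrm{cost}(\rho')$. Theorem 2.2 and a rescaling turn $\rho'$ into the required spreading $\ell_1$ metric. ∎

## 3 Lower Bound for Divide and Conquer

In this section we show that on some graphs every good ordering leads to a bad placement.

**Theorem 3.1.** *Let $d\ge2$ and $B\ge1$.*

*I. There are arbitrarily large weighted graphs of treewidth at most 2 with the following property. If $\mathrm{cost}(\phi)\le\beta\,\mathrm{LIN}$, the placement $f$ follows $\phi$ with constant $\kappa$, and $\beta\kappa\le B$, then*
$$\mathrm{cost}(f)=\Omega\!\left(\Big(\frac{\log n}{B+\log\log n}\Big)^{\frac12+\frac1{2d}}\right)\mathrm{OPT}.$$

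*II. The same holds for weighted trees, with exponent $1/d$.*

The proof passes through ultrametrics, that is, metrics with $\delta(u,v)\le\max(\delta(u,z),\delta(z,v))$. The next lemma is a variant of the reduction from orderings to hierarchical decompositions in [4, Theorem 2.1].

**Lemma 3.1.** *If $f$ follows $\phi$ with constant $\kappa$, then there is an ultrametric $\delta$ with $\delta(u,v)\ge\|f(u)-f(v)\|$ for all $u,v$ and $\mathrm{cost}(\delta)=O(\kappa)\,\mathrm{cost}(\phi)$.*

*Proof.* Take $h$ with $2^h\ge n$, and add a uniform shift from $\{0,\dots,2^h-1\}$ to $\phi$. For $u\ne v$ put $\delta(u,v)=\kappa2^{i/d}$, where $2^i$ is the size of the smallest dyadic interval that contains both shifted positions. This is an ultrametric, and it dominates the distances in $f$.

Let $g=|\phi(u)-\phi(v)|$. For $i\le h$, the intervals of size $2^i$ separate $u$ from $v$ with probability at most $g/2^i$. Larger intervals never do. Since $d\ge2$,
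$$\mathbb E\,\delta(u,v)\le\kappa\sum_{i\ge0}2^{(i+1)/d}\min(1,g/2^i)=O(\kappa g^{1/d}).$$
So some shift has the required cost. ∎

### 3.1 Construction

Fix positive integers $L$, $q$ and $m$ such that $q^2\le L$ and $m$ is a multiple of $4L$ larger than $4L$. Put
$$M=q^{d-1},\qquad k_j=MLm^{dj},\qquad a_j=k_j^{1/d}/6.$$
Note that $a_j=ma_{j-1}$.

Let $F_0$ be a single edge of weight 1. The graph $F_j$ has terminals $s,t$ and consists of the following parts.

1. There are $M$ *strands*. Each is a series of $m$ copies of $F_{j-1}$ with weights divided by $M$. The terminals of these copies are the *joints* $v_0,\dots,v_m$ of the strand.
2. Each strand is attached by two *links* $sv_0$ and $v_mt$ of weight $1/M$.
3. On each strand, the $L$ joints $v_i$ with $i=m/4+lm/(2L)$, $0\le l<L$, carry $m^{dj}$ *leaves* each. Each of the $k_j$ leaf edges has weight $1/k_j$.

The links and leaf edges added in this step have total weight 3. Our graph is $F_L$. It has treewidth at most 2, and it is a tree when $q=1$. It contains $(Mm)^{L-j}$ copies of $F_j$, each with weights scaled by $M^{-(L-j)}$.

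**Lemma 3.2.** *The graph $F_j$ has at most $2k_j$ vertices, and $\mathrm{LIN}(F_L)\le42La_L$.*

*Proof.* The first claim holds for $j=0$. By induction,
$$|F_j|\le2+k_j+2Mmk_{j-1}=2+k_j+2(q/m)^{d-1}k_j\le2k_j.$$
Order $F_j$ by listing $s$, the strands one after another, the leaves, and $t$. Within a strand, list the copies in sequence and order each recursively. If $c_j$ is the cost of this ordering, then $c_0=1$ and
$$c_j\le mc_{j-1}+3(2k_j)^{1/d}\le mc_{j-1}+36a_j.$$
Hence $c_L\le m^L+36La_L\le42La_L$. ∎

### 3.2 A Cheap Placement

We draw the strands almost parallel to each other. At each level they bend slightly to make room for the leaves. The bends of different levels are orthogonal on average, so only their squares add up.

**Lemma 3.3.** $\mathrm{OPT}(F_L)=O(Lm^L)$.

*Proof.* Put $R_0=2L$ and $R_j=mR_{j-1}+2$, so that $2Lm^j\le R_j\le3Lm^j$. Put $b_j=4qm^{j-1}$ for $j\ge1$, and note that $qb_j\le m^j$. Write points of $\mathbb R^d$ as $(x,y)$ with $y\in\mathbb R^{d-1}$. We construct a drawing of $F_j$ with three properties.

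1. The terminals are at $(0,0)$ and $(R_j,0)$.
2. Every other vertex has an integer $x$ with $0<x<R_j$, and has $y\in[0,b_{j+1}-1]^{d-1}$.
3. Two vertices with the same $x$ differ by at least 1 in some coordinate of $y$.

For $j=0$ there is nothing to do. For $j\ge1$ put $x_i=1+iR_{j-1}$. Let $\tau$ be the function that equals $b_j$ at $x_0$ and $x_m$, equals $b_j+2m^j$ at $x_{m/2}$, and is linear in between. Its slopes are $\pm\sigma_j$ with $\sigma_j\le2/L$. On $[x_{m/4},x_{3m/4}]$ we have $\tau\ge b_j+m^j$.

Index the strands by $\alpha\in\{0,\dots,q-1\}^{d-1}$. Draw the $i$-th copy on strand $\alpha$ by applying to the drawing of $F_{j-1}$ the affine map
$$(x,y)\mapsto\big(x_{i-1}+x,\ y+\tau(x_{i-1}+x)\,\alpha\big).$$
Put the leaves of the joint $v_i$ at the points $(x,\tau(x)\alpha+z)$ with
$$x\in\{x_i,\dots,x_i+m^j-1\},\qquad z\in\{b_j,\dots,b_j+m^j-1\}^{d-1}.$$
Consecutive joints with leaves are $mR_{j-1}/(2L)\ge m^j$ apart in $x$. So their leaves use disjoint ranges of $x$, all within $[x_{m/4},x_{3m/4}]$.

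Call $y-\tau(x)\alpha$ the *offset* of a vertex that belongs to strand $\alpha$ or is one of its new leaves. The coordinates of the offset lie in $[0,b_j-1]$ in the first case and in $[b_j,\tau(x)-1]$ in the second. This separates each strand from its leaves, and different strands with their leaves from each other. Within a strand, property 3 holds by induction. All coordinates of $y$ are at most $q(b_j+2m^j)-1\le b_{j+1}-1$, which gives property 2.

We now bound the cost. In the drawing of $F_L$, each copy of $F_j$ is a translate of the image of the drawing of $F_j$ under a shear $(x,y)\mapsto(x,y+x\theta)$. The whole graph has $\theta=0$. If a copy of $F_j$ has parameter $\theta$, then half of the copies on its strand $\alpha$ have parameter $\theta+\sigma_j\alpha$ and half have $\theta-\sigma_j\alpha$. So the mean of $\|\theta\|^2$ grows by at most $4dq^2/L^2$ per level. At every level it is at most $4dq^2/L\le4d$.

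A shear stretches lengths by at most $1+\|\theta\|$, which is therefore $O(1)$ on average at every level. The copies of $F_0$ have total weight $m^L$ and length $2L$ before shearing, so they cost $O(Lm^L)$. In the drawing of $F_j$, a new link has length $O(qb_j)=O(m^j)$. A new leaf edge has length $O(m^j+q\sigma_jm^j)=O(m^j)$. Over all copies of $F_j$ these edges have weight $3m^{L-j}$, so they cost $O(m^L)$ for each $j$.

Finally, round all coordinates down. By property 3 the result is a placement. Rounding adds $O(1)$ to each length, and the total weight is $O(m^L)$. ∎

### 3.3 Placements Dominated by an Ultrametric

A path costs a logarithmic factor more in a dominating ultrametric than on the line (cf. [1]). We use this fact once per level. A strand that advances in small steps is expensive for the ultrametric. A strand that advances in a few jumps is expensive for the placement, since the jumps do not help most of the copies at lower levels.

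**Lemma 3.4.** *Let $f$ be a placement of $F_L$, and let $\delta$ be an ultrametric with $\delta(u,v)\ge\|f(u)-f(v)\|$ for all $u,v$. Put $\Gamma=\ln(m/(4L))$. Then*
$$\mathrm{cost}(f)+\frac{\mathrm{cost}(\delta)}\Gamma\ge\frac{La_L}8.$$

*Proof.* A *0-route* is a copy of $F_0$. A *$j$-route* is a path between the terminals of a copy of $F_j$ inside that copy. It consists of a link, $m$ consecutive $(j-1)$-routes on one strand, and another link. We call these its *pieces*. For a $j$-route $P$ we define the following.

- $\mathrm{len}(P)$ is the sum of the lengths of its edges under $f$.
- $U_i(P)=\sum_{e\in P}\min(\delta(e),a_i)$.
- For $j\ge1$, $D(P)=\min\big(a_j,\max_i\|f(v_i)-f(s)\|\big)$. Here $s$ is the first vertex of $P$ and $v_0,\dots,v_m$ are the joints of its strand.
- $S(P)$ is the sum of $D$ over all routes of levels $1,\dots,j$ contained in $P$, including $P$ itself.

Since $a_i=ma_{i-1}$, we always have $S(P)\le ja_j$. We claim that
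$$S(P)\le2\,\mathrm{len}(P)+\frac2\Gamma U_j(P)+\frac{ja_j}4. \tag{4}$$

This is trivial for $j=0$, so let $j\ge1$. Call a $(j-1)$-route $P'$ in $P$ *long* if $\mathrm{len}(P')\ge La_{j-1}$. For such a route $S(P')\le\mathrm{len}(P')$. Let $Y$ be the total length of the two links and the long routes.

Let $N(\lambda)$ be the number of edges of $P$ with $\delta(e)>\lambda$. Take $\lambda\in[La_{j-1},a_j/4]$, and mark the pieces that contain such an edge. At most $N(\lambda)$ pieces are marked. Each of them is counted in $Y$ or has length less than $\lambda$. By the ultrametric inequality, the ends of any run of unmarked pieces are within distance $\lambda$ under $f$. Walking from $s$ to any joint, we obtain
$$D(P)\le Y+(2N(\lambda)+1)\lambda\le Y+a_j/4+2\lambda N(\lambda).$$
We divide by $2\lambda$ and integrate over the range of $\lambda$. Since $U_j(P)-U_{j-1}(P)=\int_{a_{j-1}}^{a_j}N(\lambda)\,d\lambda$, we get
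$$D(P)\le Y+\frac{a_j}4+\frac2\Gamma\big(U_j(P)-U_{j-1}(P)\big).$$
Now add $S(P')\le\mathrm{len}(P')$ for each long route, and the induction hypothesis for each of the other $(j-1)$-routes. The length of every piece is counted at most twice, and (4) follows.

Next we bound $D$ from below. Fix a copy of $F_j$, $j\ge1$, with first terminal $s$. If $a_j\le1$, no other vertex is at distance less than $a_j$ from $f(s)$. Otherwise at most $(3a_j)^d=k_j/2^d$ vertices are. So at least half of the $k_j$ leaves added in this copy are at distance at least $a_j$ from $f(s)$.

Pick one of these $k_j$ leaves uniformly. Let $e$ be its edge and $P$ any route along its strand, which is a uniformly random strand. The triangle inequality gives
$$\mathbb E\,D(P)+\mathbb E\,\mathrm{len}(e)\ge a_j/2. \tag{5}$$

Finally, let $P$ be the random $L$-route that picks a uniform strand in each copy it enters. It traverses a given copy of $F_j$ with probability $M^{-(L-j)}$. Every edge other than a leaf edge lies on $P$ with probability equal to its weight. Let $C$ be the cost of all leaf edges under $f$. We multiply (5) by $M^{-(L-j)}$ and sum over all copies and all $j$:
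$$\mathbb E\,S(P)+C\ge\sum_{j=1}^Lm^{L-j}a_j/2=La_L/2.$$
By (4), the left side is at most $2\,\mathrm{cost}(f)+\frac2\Gamma\mathrm{cost}(\delta)+La_L/4$. ∎

*Proof of Theorem 3.1.* Let $L$ be a large perfect square. By Lemmas 3.1 and 3.2, the placement $f$ of $F_L$ is dominated by an ultrametric of cost at most $C_0BLa_L$, where $C_0$ depends only on $d$. Choose $m=4L\lceil e^{16C_0B}\rceil$. Then Lemma 3.4 gives $\mathrm{cost}(f)\ge La_L/16$. By Lemma 3.3,
$$\frac{\mathrm{cost}(f)}{\mathrm{OPT}}=\Omega\Big(\frac{a_L}{m^L}\Big)=\Omega\big((q^{d-1}L)^{1/d}\big).$$
Moreover, $\log n=\Theta(L\log m)=\Theta(L(B+\log L))$, so $L=\Omega(\log n/(B+\log\log n))$. Taking $q=\sqrt L$ proves part I. Taking $q=1$ proves part II. ∎

The analysis of [4] applies to weighted graphs unchanged, and it holds for every concatenation order. So with constant-factor separators their algorithm has $\beta=O(1)$, and Theorem 3.1 applies with constant $B$.

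**Remark 3.1.** The theorem also covers top-down methods that use no curve. Suppose that a hierarchical decomposition satisfies $\sum_{uv\in E}w(uv)|C_{uv}|^{1/d}\le\beta\,\mathrm{LIN}$, where $C_{uv}$ is the smallest cluster containing $u$ and $v$. Suppose that every cluster $C$ is placed in a region of diameter at most $\kappa|C|^{1/d}$. Then $\kappa|C_{uv}|^{1/d}$ is a dominating ultrametric, and the same proof applies.

**Remark 3.2.** The parameter $B$ may grow with $n$. Take $B=L^{(d+1)/(2d)}$ and keep $\kappa$ constant. On the resulting graphs, whenever $f$ follows $\phi$, one of the ratios $\mathrm{cost}(\phi)/\mathrm{LIN}$ and $\mathrm{cost}(f)/\mathrm{OPT}$ is $\Omega((\log n)^{(d+1)/(3d+1)})$. In the plane this exponent is $3/7$.

**Remark 3.3.** Our lower bounds also hold if placements must lie in a cube of side $\lceil n^{1/d}\rceil$. In Theorem 2.1 this restriction can only increase OPT. In Theorem 3.1, the placement of Lemma 3.3 lies in a cube of side $O(Lm^L)$. We fill this cube with new vertices attached by edges of weight zero, which changes $\log n$ by a constant factor.

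## 4 Trees

We now show that the exponent in part II of Theorem 3.1 is the right one.

**Theorem 4.1.** *For every weighted tree with $n\ge16$ vertices,*
$$\mathrm{LIN}=O\big((\log n)^{1/d}(\log\log n)^{1-1/d}\big)\,\mathrm{OPT}.$$

*Proof.* Let $f$ be an optimal placement. View each edge $e=uv$ as an interval of length $\ell(e)=\|f(u)-f(v)\|\ge1$, and root the tree. The heavy path decomposition [12] partitions the edges into descending paths so that any descending path meets at most $h=\lceil\log_2n\rceil+1$ of them. Put $\mu=(\log n/\log\log n)^{1/d}$.

We consider the scales $s=1,2,4,\dots,2^h$. Call a point of an edge *$s$-marked* if its distance from the top of its own path lies in $[s/h,s]$. Let $t_s(e)$ be the $s$-marked length of $e$. A point is marked at no more than $\log_2h+1$ scales, so
$$\sum_st_s(e)=O(\log\log n)\,\ell(e).$$
Let $\ell(v)$ and $t_s(v)$ be the length and the $s$-marked length of the path from the root to $v$. Pick $\xi\in[0,1)$ uniformly. At scale $s$, cut an edge if its endpoints differ in
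$$\lfloor\ell(v)/(\mu^ds)+\xi\rfloor\qquad\text{or in}\qquad\lfloor2t_s(v)/s+\xi\rfloor.$$
The edge $e$ is cut with probability at most $\ell(e)/(\mu^ds)+2t_s(e)/s$.

We claim that every remaining component has $O((\mu s)^d)$ vertices. Let $u$ be its top vertex and $v$ any of its vertices. The path from $u$ to $v$ has length less than $\mu^ds$ and marked length less than $s/2$. It may first run along the decomposition path $Q$ that contains the parent edge of $u$. It enters every other decomposition path at the top. On such a path it travels less than $s$, since otherwise it would cross a marked zone of length at least $s/2$. So its length outside $Q$ is at most $h\cdot s/h+s/2<2s$.

Therefore the image of the component lies within distance $2s$ of a single curve of length at most $\mu^ds$. This curve is the image of the part of $Q$ just below $u$, or the point $f(u)$ if $u$ is the root. Its neighborhood is covered by $O(\mu^d)$ balls of radius $3s$, which proves the claim.

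For each $s$, take the components left after deleting all edges cut at scales $s$ and above. These partitions are nested, so some ordering makes all their parts intervals. An edge that is never cut costs $O(\mu)$ per unit weight in this ordering. If the largest scale at which an edge is cut is $s$, its endpoints share a part at scale $2s$, or else $s=2^h\ge n$. In both cases it costs $O(\mu s)$. So the expected cost of $e$ per unit weight is at most
$$O(\mu)+\sum_sO(\mu s)\Big(\frac{\ell(e)}{\mu^ds}+\frac{2t_s(e)}s\Big)=O\Big(\frac{\log n}{\mu^{d-1}}+\mu\log\log n\Big)\ell(e).$$
Summing over the edges and substituting $\mu$ completes the proof. ∎

Combining Theorem 4.1, part II of Theorem 3.1, and the guarantee of [4] for orderings, we obtain the following.

**Corollary 4.1.** *On weighted trees, recursive partitioning with optimal balanced separators, followed by the Hilbert curve, has worst-case ratio $(\log n)^{1/d}$ for $d$-dimensional arrangement, up to powers of $\log\log n$. No other concatenation order, and no other curve with $\kappa=O(1)$, improves the exponent.*
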